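# Attacking Distance Preserving Maps with Several Covariance Matrices of Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Giannella and Kargupta showed that a covariance matrix with distinct eigenvalues determines a secret orthogonal perturbation of $n$-dimensional data up to $2^n$ sign choices. We extend their theorem to the covariance matrices of any strata that the attacker can recognize, such as ranges of record length. For every distribution with finite fourth moments, a polynomial-time attack estimates the perturbation up to the orthogonal maps preserving all these matrices. The guarantee holds for finite samples and allows arbitrary eigenvalues. It rests on a randomized algorithm that aligns any two tuples of real symmetric matrices to within a polynomial factor of the optimum. We then study mixtures of a fixed number $K\ge2$ of well-conditioned Gaussians with randomly perturbed covariances, weights bounded below, and means of length at most $\sqrt n$. Here $O(n/\epsilon^2)$ unlabelled records give $2\cdot K!$ candidates, one of which has relative error $\epsilon$. This sample size is optimal, while the best of the $2^n$ PCA candidates still has constant error with $n^2$ known records.

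## 1 Introduction

An organization that wants outsiders to cluster or classify its records without seeing them can multiply every record by a secret orthogonal matrix [2, 3]. Distances survive, so the analysis loses no accuracy. Privacy then depends on how hard the matrix is to infer.

Liu, Giannella and Kargupta [1] considered an attacker who holds an independent sample from the same population. Their theorem says that principal component analysis (PCA) leaves $2^n$ candidates for the matrix. It requires distinct eigenvalues, and it does not say how large the sample must be.

An attacker usually has more than one covariance matrix available. Lengths are preserved, for example, so she can compare short records with short records and long with long. The difficulty is computational. The resulting matrices need not share eigenvectors, and sampling error means that no orthogonal map matches them exactly. We overcome this difficulty and prove the following.

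- **Alignment (Theorem 1, Corollary 1).** The best orthogonal alignment of any two tuples of real symmetric matrices can be approximated within a factor $O(n^{20})$ in randomized polynomial time. The factor is independent of $n$ if a fixed fraction of the dimensions may stay unmatched. The closest worst-case guarantee we know [6] loses an exponential factor.
- **Attack (Theorem 2).** Given finite fourth moments and recognizable strata, the secret matrix can be estimated up to the common symmetries of the stratum covariances, whatever their eigenvalues. This ambiguity is never larger than that of [1], and equals it when there is one stratum.
- **Sample size (Theorems 3 and 4).** For the randomly perturbed Gaussian mixtures of Section 4.3, the attacker can find the strata herself. Then $\Theta(n)$ known records are necessary and sufficient for a list of constant size to contain an estimate of any fixed small error. PCA needs more than $n^2$, even with the best signs.

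Section 2 describes the setting. Section 3 develops the alignment algorithm, and Section 4 turns it into an attack and studies its effectiveness. Section 5 reviews related work and Section 6 concludes.

## 2 Distance Preserving Transformations

We write $A'$ for the transpose, $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\mathbb O_n$ for the orthogonal group. A *contraction* is a matrix with $\|A\|\le1$. Running times count arithmetic operations, with eigendecompositions and Gaussian sampling treated as exact.

### 2.1 Prior Knowledge

The private $n\times m$ matrix $X$ has independent columns distributed as a random vector $V$. The owner releases $Y=M_TX$ for a secret $M_T\in\mathbb O_n$.

**Known sample:** The attacker holds an $n\times p$ matrix $S$ of further independent copies of $V$. Put $N=\min(m,p)$.

**Strata:** Each record has a label $h\in\{1,\dots,K\}$ that the attacker can read in both $S$ and $Y$. The pairs $(V,h)$ are independent and identically distributed. Any function of $\|V\|$ is such a label and requires no knowledge beyond that assumed in [1]. A published class attribute is another example.

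### 2.2 What One Covariance Matrix Reveals

Suppose the covariance $\Sigma_V$ has distinct eigenvalues. Let $Z$ and $W$ be ordered orthonormal eigenvector matrices of $\Sigma_V$ and $\Sigma_{M_TV}$. Theorem 1 and Corollary 1 of [1] give $M_T=WDZ'$ for some diagonal sign matrix $D$. The PCA attack substitutes sample eigenvectors $\hat Z,\hat W$ and tests all $2^n$ choices of $D$.

## 3 Aligning Tuples of Matrices

Let $(B_k)$ and $(C_k)$ be finite tuples of real symmetric $n\times n$ matrices. Define

$$\mathcal E(A)=\Big(\sum_k\|C_kA-AB_k\|_F^2\Big)^{1/2},\qquad \mathrm{opt}=\min_{U\in\mathbb O_n}\mathcal E(U).$$

Linear algebra finds matrices with small $\mathcal E$, but these may be nearly singular, and then orthogonalizing them destroys the fit. We remove small singular values gradually while controlling $\mathcal E$.

### 3.1 Preliminaries

Regard $A$ as a map from a source copy of $\mathbb R^n$ to a target copy. Let $\partial_k$ be the commutator with $B_k\oplus C_k$ on their direct sum. Thus $\partial_kA=C_kA-AB_k$ and $\partial_k(A')=-(\partial_kA)'$. The product rule holds for $\partial_k$, and $\mathcal E(\cdot)^2=\sum_k\|\partial_k(\cdot)\|_F^2$ is defined for maps between any two of the copies.

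Let $A=\sum_{a=1}^ns_au_av_a'$ be a singular value decomposition. The *polar factor* $\sum_a u_av_a'$ is an orthogonal matrix nearest to $A$ in Frobenius norm. If $\varphi(0)=0$, put $\varphi[A]=\sum_a\varphi(s_a)u_av_a'$. For a scale $0<t\le1$, define

$$f(s)=\frac{s}{\sqrt{s^2+t^2}},\qquad g(s)=\frac{t}{\sqrt{s^2+t^2}},$$

$$F=f[A],\qquad P=\sum_ag(s_a)v_av_a',\qquad Q=\sum_ag(s_a)u_au_a'.$$

Then $P^2=I-F'F$ and $Q^2=I-FF'$. The *defect* $d_t(A)=\sum_ag(s_a)^2$ is a smooth count of the singular values below $t$.

**Lemma 1.**

(a) *If $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$, then $\mathcal E(\varphi[A])\le L\,\mathcal E(A)$.*

(b) $\mathcal E(P)+\mathcal E(Q)\le\mathcal E(A)/t$.

(c) $\big(\sum_k\|(\partial_kF)P^{-1}\|_F^2\big)^{1/2}\le2\mathcal E(A)/t$.

*Proof.* Fix $k,a,b$, and put $x=v_a'B_kv_b$ and $y=u_a'C_ku_b$. In the singular bases $(\partial_kA)_{ab}=ys_b-xs_a$, so

$$(\partial_kA)_{ab}^2+(\partial_kA)_{ba}^2=\tfrac12(s_a-s_b)^2(x+y)^2+\tfrac12(s_a+s_b)^2(x-y)^2.\tag{1}$$

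Part (a) follows from $|\varphi(s_a)\pm\varphi(s_b)|\le L|s_a\pm s_b|$.

For (b), the right side of (1) is at least $(s_a-s_b)^2(x^2+y^2)$, while
$$(\partial_kP)_{ab}^2+(\partial_kQ)_{ab}^2=(g(s_a)-g(s_b))^2(x^2+y^2).$$
Since $g$ is $1/(2t)$-Lipschitz, summing gives $\mathcal E(P)^2+\mathcal E(Q)^2\le\mathcal E(A)^2/(2t^2)$.

For (c), let $s_a\ge s_b$. The function $f$ is increasing and concave, and $f(s)=sg(s)/t$. Hence
$$|f(s_a)\pm f(s_b)|\le\frac{2g(s_a)}t\,|s_a\pm s_b|.$$
Apply (1) to $F$, divide by $g(s_a)^2=\min(g(s_a),g(s_b))^2$, and sum. ∎

### 3.2 Alignment Algorithm

Each round solves the following problem over centered Gaussian $n\times n$ matrices $\Xi$:

$$\text{minimize }\ \mathbb E\,\mathcal E(\Xi)^2\quad\text{subject to}\quad\mathbb E\,\Xi'\Xi=P^2,\quad\mathbb E\,\Xi\Xi'=Q^2.\tag{2}$$

This is a semidefinite program in the $n^2\times n^2$ covariance of $\Xi$. Its feasible set is bounded. Independent entries of variance $g(s_a)^2g(s_b)^2/d_t(A)$ in the singular bases give a strictly feasible point. Interior point methods therefore reach additive accuracy $\tau$ in time polynomial in the input size and $\log(1/(t\tau))$. We treat the solutions as exact. Accuracy $\tau$ only replaces $\mathrm{opt}^2$ by $\mathrm{opt}^2+\tau$ below.

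---

**Algorithm 3.2.1** Tuple Alignment

**Inputs:** Symmetric tuples $(B_k)$, $(C_k)$ and $0<\epsilon<1$.

**Outputs:** $U\in\mathbb O_n$ and a contraction $\bar A$.

1. Set $A_0=0$ and $t_j^2=0.94^j$. Let $J$ be the least integer with $40\cdot0.991^J\le\epsilon$.
2. For $j=1,\dots,J$, solve (2) for $(A_{j-1},t_j)$ and draw $\Xi$ from the solution. Obtain $A_j$ from $A_{j-1}+t_j\Xi/10$ by lowering all singular values above 1 to 1. [$O(\log(2/\epsilon))$ semidefinite programs]
3. Return the polar factor $U$ of $A_J$, and $\bar A=\varphi[A_J]$ with $\varphi(s)=\min(s/t_J,1)$. [$O(n^3)$]

---

**Theorem 1.** *For all inputs, $\|U-\bar A\|_F^2\le\operatorname{rank}(U-\bar A)$, and*

$$\mathbb E\operatorname{rank}(U-\bar A)\le\epsilon n,\qquad\mathbb E\,\mathcal E(\bar A)^2\le(41/\epsilon)^{40}\,\mathrm{opt}^2.$$

**Corollary 1.** *Given also vectors $a_k,b_k\in\mathbb R^n$, the minimum over $\mathbb O_n$ of*
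$$\Big(\mathcal E(U)^2+\sum_k\|Ua_k-b_k\|^2\Big)^{1/2}$$
*can be attained within a factor $O(n^{20})$ in polynomial time, with probability at least $1/2$.*

Repeating the algorithm and keeping the best answer makes the failure probability exponentially small.

### 3.3 Analysis

We first bound the cost of a round. The essential point is that the bound contains only one factor $1/t$, which the step size cancels.

**Lemma 2.** *If $A$ is a contraction, the value of (2) is at most $(5\mathcal E(A)+3\,\mathrm{opt})^2/t^2$.*

*Proof.* Let $M\in\mathbb O_n$ attain opt and put $L=F'M$, so that $\|L\|<1$. For $z$ on the complex unit circle define

$$R=(M'-zF')^{-1}=M\sum_{j\ge0}z^jL^j,\qquad\Theta(z)=QRP.$$

Write $\mathbb E_z$ for the average over the circle and $*$ for the adjoint. Since $P^2=I-LL'$ and $M'Q^2M=I-L'L$, telescoping gives

$$\mathbb E_z(RP)(RP)^*=I,\qquad\mathbb E_z(QR)^*(QR)=I.\tag{3}$$

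In particular $\mathbb E_z\Theta^*\Theta=P^2$ and $\mathbb E_z\Theta\Theta^*=Q^2$.

Next we show $\|\Theta(z)\|\le2$. The matrix $\begin{pmatrix}F'&P\\Q&-F\end{pmatrix}$ is orthogonal, because the singular bases split it into orthogonal $2\times2$ blocks. For $y=RPx$, it maps $(zy,x)$ to $(M'y,\,zQy-Fx)$. Comparing lengths gives $\|zQy-Fx\|=\|x\|$, so $\|Qy\|\le2\|x\|$.

By the product rule,

$$\partial_k\Theta=(\partial_kQ)RP+QR(\partial_kP)-\Theta\,P^{-1}\big(\partial_k(M')-z\,\partial_k(F')\big)RP.$$

Apply the triangle inequality for the norm $(\mathbb E_z\sum_k\|\cdot\|_F^2)^{1/2}$. Bound $\Theta$ by 2 and remove the factors $RP$ and $QR$ using (3). Lemma 1 and $\|P^{-1}\|\le\sqrt2/t$ then give

$$\big(\mathbb E_z\mathcal E(\Theta)^2\big)^{1/2}\le\frac{\mathcal E(A)}t+\frac{2\sqrt2\,\mathrm{opt}}t+\frac{4\mathcal E(A)}t.$$

Finally, $\Theta(z)=\sum_jz^j\Theta_j$ has real, geometrically decaying coefficients. Let $\Xi=\sum_j\xi_j\Theta_j$ with independent standard normal $\xi_j$. By Parseval's identity, $\Xi$ is feasible for (2) and has objective $\mathbb E_z\mathcal E(\Theta)^2$. ∎

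The second lemma shows that every feasible step makes progress.

**Lemma 3.** *If $\Xi$ is feasible for (2) and $\bar t^{\,2}=t^2/0.94$, then*
$$\mathbb E\,d_t(A+t\Xi/10)\le0.991\,d_{\bar t}(A).$$

*Proof.* Replacing $A$ by $A/t$, we may take $t=1$. Put $d=d_1(A)$ and $q=\sum_af(s_a)^2g(s_a)^2$.

Let $\tilde A=\begin{pmatrix}0&A'\\A&0\end{pmatrix}$, whose eigenvalues are $\pm s_a$, and define $\tilde\Xi$ likewise. For $H_\delta=(\tilde A+\delta\tilde\Xi-iI)^{-1}$ we have $\operatorname{Im}\operatorname{tr}H_\delta=2d_1(A+\delta\Xi)$ and $\|H_\delta\|\le1$. The resolvent identity gives

$$H_\delta=\sum_{j=0}^3(-\delta H_0\tilde\Xi)^jH_0+\delta^4(H_0\tilde\Xi)^4H_\delta.$$

The odd terms have mean zero. Feasibility says that $\mathbb E\tilde\Xi^2=(I+\tilde A^2)^{-1}$. By Hölder's inequality, the expected trace of the last term has modulus at most

$$\delta^4\,\mathbb E\operatorname{tr}\tilde\Xi^4\le3\delta^4\operatorname{tr}(\mathbb E\tilde\Xi^2)^2\le6\delta^4d.$$

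Here we used Wick's formula and the inequality $\operatorname{tr}(BCBC)\le\operatorname{tr}(B^2C^2)$ for symmetric $B,C$.

For the quadratic term, work in an eigenbasis of $\tilde A$. Let $f_a,g_a$ be the values of $f,g$ at its $2n$ eigenvalues, so that $(H_0)_{aa}=g_a(f_a+ig_a)$. The weights $w_{ab}=\mathbb E\tilde\Xi_{ab}^2$ are symmetric and have row sums $g_a^2$. Therefore

$$\begin{aligned}\mathbb E\operatorname{Im}\operatorname{tr}\big((H_0\tilde\Xi)^2H_0\big)&=\sum_{a,b}w_{ab}\big[-(1-2f_a^2)(1-f_a^2)(1-f_b^2)+2f_af_bg_a^3g_b\big]\\&\le\sum_{a,b}w_{ab}\big[-1+4f_a^2+2f_b^2\big]=2(-d+6q).\end{aligned}$$

The inequality uses $(1-2x)(1-x)(1-y)\ge1-3x-y$ on $[0,1]^2$ and $2|f_af_b|\le f_a^2+f_b^2$. With $\delta=1/10$ we obtain

$$\mathbb E\,d_1(A+\Xi/10)\le d+0.06q-0.0097d.$$

Also $d_{\bar t}(A)=\sum_ag(s_a)^2/(1-0.06f(s_a)^2)$ lies between $d+0.06q$ and $d/0.94$. The claim follows because $0.0097\cdot0.94>0.009$. ∎

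*Proof of Theorem 1.* Lowering singular values to 1 adds at most $nt_j^2$ to the defect. By Lemma 3,

$$\mathbb E\,d_{t_J}(A_J)\le n\sum_{j=0}^J0.991^{J-j}\,0.94^j\le20n\cdot0.991^J.$$

The rank of $U-\bar A$ is the number of singular values of $A_J$ below $t_J$, which is at most $2d_{t_J}(A_J)$. Also $\|U-\bar A\|\le1$. This proves the first two claims.

By Lemma 1(a), lowering singular values to 1 does not increase $\mathcal E$. Since $\Xi$ is centered, Lemma 2 and $(5x+3y)^2\le34(x^2+y^2)$ give

$$\mathbb E\,\mathcal E(A_j)^2+\mathrm{opt}^2\le1.34\,\big(\mathbb E\,\mathcal E(A_{j-1})^2+\mathrm{opt}^2\big).$$

Another use of Lemma 1(a) yields $\mathbb E\,\mathcal E(\bar A)^2\le(1.34/0.94)^J\mathrm{opt}^2$. To finish, note that $1.34/0.94<0.991^{-40}$ and $0.991^{-J}\le41/\epsilon$. ∎

*Proof of Corollary 1.* Without vectors, take $\epsilon=1/(4n)$. By Markov's inequality, with probability at least $1/2$ we have both $U=\bar A$ and $\mathcal E(U)=O(n^{20})\,\mathrm{opt}$.

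To include vectors, add a coordinate $e_0$ and pad the matrices with zeros. Append $(e_0a_k'+a_ke_0')/\sqrt2$ to the first tuple, and the same matrix with $b_k$ to the second. The residual of $1\oplus U$ is now the stated objective. Also append $\rho e_0e_0'$ to both tuples, where $\rho$ is the sum of the operator norms of all the other matrices.

Suppose the algorithm returns $U_1\in\mathbb O_{n+1}$ with residual $r$. After possibly replacing $U_1$ by $-U_1$, we have $\|U_1e_0-e_0\|\le r/\rho$. Compose with the plane rotation taking $U_1e_0$ to $e_0$. This moves $U_1$ by at most $\sqrt2r/\rho$ in Frobenius norm, and gives a matrix $1\oplus U$ with residual at most $(1+\sqrt2)r$. ∎

## 4 Known Sample Attack

### 4.1 Preliminaries

Let $\lambda=\|\Sigma_V\|$, $\kappa=\mathbb E\|V-\mathbb EV\|^4$ and $\mu_k=\mathbb E[V\mid h=k]$. Define

$$\Sigma_0=\Sigma_V,\qquad\Sigma_k=\mathbb E\big[1_{h=k}(V-\mu_k)(V-\mu_k)'\big]\quad(1\le k\le K),$$

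$$\Delta(A)^2=\sum_{k=0}^K\|\Sigma_kA-A\Sigma_k\|_F^2.$$

The set $\mathcal A=\{A:\Delta(A)=0\}$ is an algebra closed under transposition. Let $\mathbb G=\mathcal A\cap\mathbb O_n$. The orthogonal maps that carry every $\Sigma_k$ to its perturbed counterpart form exactly the coset $M_T\mathbb G$. If $\Sigma_V$ has distinct eigenvalues, this coset is contained in the set $\{WDZ'\}$ of [1], with equality when $K=1$.

Let $\gamma$ be the largest number such that $\Delta(A)\ge\gamma\operatorname{dist}(A,\mathcal A)$ for all $A$, with distance measured in Frobenius norm. It is always positive.

### 4.2 Attack Algorithm

---

**Algorithm 4.2.1** Stratified Covariance Attack

**Inputs:** $S$, $Y$, their strata, and $0<\epsilon<1$.

**Outputs:** Estimates $\hat M$ and $\hat M_1$ of $M_T$.

**Assumptions:** $\kappa<\infty$.

1. Compute the empirical versions $B_k$ of $\Sigma_k$ from $S$, and likewise $C_k$ from $Y$. Empty strata give zero matrices. [$O(n^2(m+p+K))$]
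2. Let $\hat M$ be the orthogonal output of Algorithm 3.2.1.
3. Solve (2) with $P=Q=I$. Read a top eigenvector of the optimal covariance as an $n\times n$ matrix, and let $\hat M_1$ be its polar factor. [One semidefinite program]

---

**Theorem 2.** *Let $(V,h)$ be any distribution with $\kappa<\infty$. The following hold with absolute constants.*

(a) *Whatever the eigenvalues of the $\Sigma_k$,*

$$\mathbb E\,\Delta(M_T'\hat M)^2=O\Big(\frac{\kappa}{\epsilon^{40}N}+\epsilon\lambda^2n\Big),\qquad\operatorname{dist}(\hat M,M_T\mathbb G)\le\frac{2\Delta(M_T'\hat M)}\gamma.$$

(b) *If $\mathbb G=\{\pm I\}$, then*
$$\mathbb E\min_\pm\|\hat M_1\pm M_T\|_F^2=O\Big(\frac{\kappa}{\gamma^2N}\Big).$$

The first bound involves no gap and does not depend on $K$. If $\kappa\le\beta\lambda^2n^2$ and $N>\beta n$, then $\epsilon=(\beta n/N)^{1/41}$ gives $\mathbb E\,\Delta^2/(\lambda^2n)=O(\epsilon)$.

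*Proof.* Define the total sampling error

$$\eta=\Big(\sum_k\|B_k-\Sigma_k\|_F^2\Big)^{1/2}+\Big(\sum_k\|C_k-M_T\Sigma_kM_T'\|_F^2\Big)^{1/2}.$$

Let stratum $k$ have probability $w_k$ and central fourth moment $\kappa_k$. Suppose it contains $p_k$ columns of $S$, with mean $\bar s_k$. Centering at $\mu_k$ would give an unbiased estimate of $\Sigma_k$ with mean squared error at most $w_k\kappa_k/p$. Centering at $\bar s_k$ subtracts $(p_k/p)(\bar s_k-\mu_k)(\bar s_k-\mu_k)'$. The mean squared norm of this term is at most $3\kappa_k\Pr(p_k\ge1)/p^2\le3w_k\kappa_k/p$. The same argument covers $k=0$ and $Y$. Since $\sum_kw_k\kappa_k\le16\kappa$, we obtain $\mathbb E\eta^2=O(\kappa/N)$.

(a) Every contraction $A$ satisfies $|\mathcal E(A)-\Delta(M_T'A)|\le\eta$. In particular $\mathrm{opt}\le\mathcal E(M_T)\le\eta$. From $\sum_{k\ge1}\Sigma_k\preceq\Sigma_V$ we get $\sum_{k\ge0}\Sigma_k^2\preceq2\lambda^2I$, so $\Delta(A)\le3\lambda\|A\|_F$ for all $A$. Thus

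$$\Delta(M_T'\hat M)\le\mathcal E(\bar A)+\eta+3\lambda\|\hat M-\bar A\|_F,$$

and Theorem 1 gives the first bound.

Let $A$ be the element of $\mathcal A$ nearest to $M_T'\hat M$. If $A$ is invertible, its polar factor $A(A'A)^{-1/2}$ lies in $\mathbb G$. Otherwise apply this to $A+\delta I$ and take a limit. In both cases some orthogonal matrix nearest to $A$ lies in $\mathbb G$. The triangle inequality gives the second bound.

(b) The algebra $\mathcal A$ consists of scalars. Indeed, a nonscalar symmetric element would give a reflection in $\mathbb G$ other than $\pm I$, and a nonzero skew element would give a one-parameter subgroup.

A standard normal multiple of $M_T$ is feasible in step 3, so the optimal $\Xi$ has $\mathbb E\,\mathcal E(\Xi)^2\le\eta^2$. The constraints give $\mathbb E\|E\Xi\|_F^2=\mathbb E\|\Xi E\|_F^2=\|E\|_F^2$ for every fixed $E$. Hence $\mathbb E\,\Delta(M_T'\Xi)^2\le4\eta^2$, where these expectations are over $\Xi$ alone.

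Put $\rho=4\eta^2/(\gamma^2n)$. The covariance of $\Xi$ has trace $n$, of which at most $\rho n$ lies orthogonal to $M_T$. If $\rho\le1/2$, its top eigenvalue is at least $n/2$. The squared sine of the angle between a top eigenvector and $M_T$ is then at most $2\rho$. Scaled to norm $\sqrt n$, this eigenvector is within $2\sqrt{\rho n}$ of $\pm M_T$, so its polar factor is within $4\sqrt{\rho n}=8\eta/\gamma$. The same bound is trivial if $\rho>1/2$. ∎

**Using the means:** The attacker can also give Corollary 1 the empirical versions of $\mathbb E[V1_{h=k}]$. The optimum tends to zero as $N\to\infty$. By compactness, the ambiguity then shrinks to the subgroup of $\mathbb G$ fixing every $\mu_k$. If the strata are Gaussian, this subgroup preserves the law of $(V,h)$, so no attack can reduce it further.

### 4.3 Effectiveness

With one covariance matrix and distinct eigenvalues, $\gamma$ is the smallest eigenvalue gap, which is at most $\lambda/(n-1)$. We now show that two matrices typically give a value of $\gamma$ independent of $n$.

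Fix $K\ge2$, $w>0$ and $0<\sigma\le1/4$. From here on, constants may depend on these three numbers, and $n$ is large. Let $G_1,\dots,G_K$ be independent symmetric matrices whose entries on and above the diagonal are independent centered Gaussians. The variance is $1/n$ off the diagonal and $2/n$ on it. Put

$$\Gamma_k=\Gamma_k^\circ+\sigma G_k,\qquad\text{where }4\sigma I\preceq\Gamma_k^\circ\preceq I\text{ is arbitrary.}$$

With probability $1-e^{-\Omega(n)}$, all $\|G_k\|\le3$, and so $\sigma I\preceq\Gamma_k\preceq2I$. We use standard Gaussian norm and concentration bounds [17] freely.

**Lemma 4.** *There is $c>0$ such that, with probability $1-e^{-\Omega(n)}$, every real matrix $A$ satisfies*

$$\Delta_2(A):=\Big(\sum_{k=1}^2\|\Gamma_kA-A\Gamma_k\|_F^2\Big)^{1/2}\ge c\,\Big\|A-\frac{\operatorname{tr}A}nI\Big\|_F.$$

*Proof.* **Two special families.** For each $1\le r\le n/2$, consider the reflections $R$ whose $(-1)$-eigenspace has dimension $r$. For $r=\lfloor n/2\rfloor$, consider also the skew orthogonal matrices $R$ on the first $2r$ coordinates, with $\Gamma_k$ restricted to those coordinates. We claim that $\Delta_2(R)=\Omega(\sqrt r)$ throughout each family.

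The symmetric matrices anticommuting with $R$ form a space of dimension $q=r(n-r)$ in the first case and $q=r(r+1)$ in the second. In both cases $q\ge nr/2$. The norm of the commutator of $\Gamma_k$ with $R$ is twice the norm of the projection of $\Gamma_k$ on this space. The two projections form a Gaussian vector in dimension $2q$ with covariance $(2\sigma^2/n)I$. Bounding its density gives, for fixed $R$,

$$\Pr\big(\Delta_2(R)\le9\rho\sqrt r\big)\le O(\rho)^{2q}.\tag{4}$$

Each family has a $\rho$-net in operator norm of size $O(1/\rho)^q$. To see this, first cover it by $e^{O(nr)}$ balls of radius $1/4$ with centers in the family. Such a cover comes from the volume bound, applied to an $n\times r$ orthonormal basis of the eigenspace in the first case and to $R$ itself in the second.

Let $R_1,R_2$ lie in a ball with center $R_0$, and put $E=R_1-R_2$. Since $R_1^2=R_2^2$, we have $R_1E+ER_2=0$, and so $\|R_0E+ER_0\|\le\|E\|/2$. The anticommuting part $(E-R_0ER_0')/2$ therefore has norm at least $3\|E\|/4$. It lies in a fixed space of dimension $r(n-r)$ or $r(r-1)$, respectively. The volume bound in this space gives the stated net size.

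Differences within a family have rank at most $2r$. Thus, when $\|\Gamma_k\|\le2$, a member with $\Delta_2(R)\le\rho\sqrt r$ yields a net point satisfying the event in (4). The union bound is $O(\rho)^q\le e^{-q}$ for a small constant $\rho$. Summing over the families proves the claim.

**Symmetric $A$.** Work in an eigenbasis of $A$, with eigenvalues $a_i$, and put $w_{ij}=\sum_{k=1}^2(\Gamma_k)_{ij}^2$. Then $\Delta_2(A)^2=\sum_{i,j}w_{ij}(a_i-a_j)^2$. This weighted graph has degrees at most 8. By the claim for reflections, every set of $r\le n/2$ vertices has boundary weight at least $\phi r$ for a constant $\phi>0$. Cheeger's inequality [18] gives
$$\sum_{i<j}w_{ij}(a_i-a_j)^2\ge\frac{\phi^2}{16}\sum_i(a_i-\bar a)^2.$$

**Skew $A$.** Normalize $\|A\|_F=\sqrt n$ and suppose $\Delta_2(A)\le\delta\sqrt n$. Write $A=R|A|$, where $|A|=(A'A)^{1/2}$ and $R$ is a skew partial isometry of rank $2\lfloor n/2\rfloor$. Diagonalizing $iA$ shows that $\Delta_2(|A|)\le\Delta_2(A)$. By the symmetric case and the normalization, $|A|$ is within $O(\delta\sqrt n)$ of $I$. Hence $\Delta_2(R)=O(\delta\sqrt n)$.

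If $n$ is odd, conjugate $R$ by a hyperplane reflection to move its kernel to the last coordinate. This changes $R$ by $O(1)$ in Frobenius norm. The claim for the second family now forces $\delta=\Omega(1)$.

The symmetric and skew parts of a general $A$ have orthogonal commutators with each $\Gamma_k$, so the two cases combine. ∎

**Example:** Let $V$ be an equal mixture of centered Gaussians with covariances $I+G_1/4$, $2I+G_2/4$ and $3I-(G_1+G_2)/4$. Then $\Sigma_V=2I$, which says nothing about $M_T$. Form strata by cutting $\|V\|^2/n$ at $3/2$ and $5/2$. With high probability over $G_1,G_2$, these strata agree with the components up to exponentially small mass. Lemma 4 gives $\mathbb G=\{\pm I\}$ and $\gamma=\Omega(1)$. By Theorem 2(b), the attack finds $\pm M_T$ with relative Frobenius error $O(\sqrt{n/N})$.

For Gaussian mixtures, neither labels nor differences in length are needed. In the next two theorems,

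$$V\sim\sum_{k=1}^Kw_k\,\mathcal N(\mu_k,\Gamma_k),\qquad w_k\ge w,\quad\|\mu_k\|^2\le n.\tag{5}$$

Both theorems hold with probability $1-o(1)$ over the $G_k$, and $c_0$ is a sufficiently large constant.

**Theorem 3.** *Let $N\ge c_0n$, with $m$ and $p$ polynomial in $n$. A polynomial-time attack that is given only $S,Y,K,w,\sigma$ outputs $2\cdot K!$ pairs $(\hat M,\hat X)$. With probability at least $0.9$, one pair satisfies*

$$\frac{\|\hat M-M_T\|_F^2}n=O\Big(\frac nN\Big),\qquad\frac{\|\hat X-X\|_F^2}{mn}=O\Big(\frac nN\Big).$$

*Proof.* We first cluster $S$. The same procedure applies to $Y$.

Set aside two pools of $n$ records each. Let $\Pi$ project away from the top $K$ left singular vectors of the first pool. That pool is a matrix of means, of rank at most $K$, plus noise of norm $O(\sqrt n)$. Its projection therefore has norm $O(\sqrt n)$. Each mean occurs $\Omega(n)$ times, so $\|\Pi\mu_k\|=O(1)$ for all $k$, with probability $1-o(1)$.

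For distinct records $x,\tilde x$ outside the pools, define

$$s(x,\tilde x)=\frac1n\sum_{y\text{ in the second pool}}\frac{(x'\Pi y)^2}n\cdot\frac{(\tilde x'\Pi y)^2}n.$$

Put $\Phi_{ab}=\operatorname{tr}(\Gamma_a\Gamma_b)/n$, and let $x,\tilde x$ come from components $a,b$. For $y$ in component $k$, the pair $(x'\Pi y,\tilde x'\Pi y)/\sqrt n$ is conditionally Gaussian. By concentration of linear and quadratic forms in $x,\tilde x$, its means and covariance are $o(1)$, and its variances are $\Phi_{ak}+o(1)$ and $\Phi_{bk}+o(1)$. The summands are conditionally independent and have bounded moments of each fixed order. Hence

$$s(x,\tilde x)=\Psi_{ab}+o(1),\qquad\Psi=\Phi\operatorname{diag}(w_k)\Phi,$$

except with probability smaller than any inverse polynomial. With probability $1-o(1)$, this holds for all pairs at once.

The matrix $\Phi$ is a Gram matrix of the $\Gamma_k^\circ$ plus $\sigma^2I+o(1)$. Thus $\Psi\succeq c_1I$ with $c_1=w\sigma^4/4$. For $a\ne b$, rows $a$ and $b$ of $\Psi$ differ by at least $c_1$ in column $a$ or column $b$. Two records therefore share a component exactly when their $s$-values with every third record differ by less than $c_1/2$. A second run with disjoint pools labels the records set aside.

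Try all $K!$ matchings between the clusters of $S$ and those of $Y$. For each matching, output $\pm\hat M_1$. The correct matching makes the components into strata. Lemma 4 gives $\mathbb G=\{\pm I\}$ and $\gamma=\Omega(1)$, and $\kappa=O(n^2)$. Theorem 2(b) and Markov's inequality prove the first bound.

For a record $y$ in cluster $k$, set $\hat x=\bar s_k+\hat M'(y-\bar y_k)$, where bars denote cluster means. Then

$$\hat x-x=(\bar s_k-\bar x_k)+(\hat M-M_T)'M_T(x-\bar x_k).$$

With probability $1-o(1)$, we have $\|\bar s_k-\bar x_k\|^2=O(n/N)$, and the pooled within-cluster covariance of $X$ has norm $O(1)$. Averaging over the records proves the second bound. ∎

### 4.4 Lower Bounds

**Theorem 4.** *Let $V$ be as in (5), with $m$ arbitrary.*

(a) *There is a finite set $\mathcal U\subset\mathbb O_n$ with the following property. Draw $U$ uniformly from $\mathcal U$, let the records follow $UV$, and let $M_T=U'$. For any attack that outputs at most $2^n$ matrices, with probability at least $1/2$ every output satisfies*
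$$\|\hat M-M_T\|_F^2/n=\Omega(\min(1,n/p)).$$

(b) *If $c_0n\le p\le n^2$, the PCA candidates satisfy*
$$\mathbb E\min_D\|\hat WD\hat Z'-M_T\|_F^2/n=\Omega(1).$$

The model (5) is closed under rotation. So (a) shows that the matrix error in Theorem 3 is optimal when $m\ge p$.

*Proof.* Write $V=V_0+\mathcal N(0,\sigma I)$ with independent summands. Note that $\mathbb E\|V_0\|^2\le\mathbb E\|V\|^2\le3n$.

(a) At least half of the skew matrices with off-diagonal entries $\pm1$ have norm $O(\sqrt n)$. A Hamming ball of relative radius $1/4$ contains an $e^{-\Omega(n^2)}$ fraction of all such matrices. Greedy selection and rescaling give $e^{\Omega(n^2)}$ skew contractions $A_j$ at mutual Frobenius distance $\Omega(\sqrt n)$.

Take $\mathcal U=\{\exp(\rho A_j)\}$ with $\rho\le1/4$. The power series shows that distinct members have Frobenius distance $\Omega(\rho\sqrt n)$ and operator distance $O(\rho)$.

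The law of $Y$ does not depend on $U$. By convexity, the Kullback–Leibler divergence between the laws of $S$ under $U_1$ and $U_2$ is at most
$$\frac{p\,\mathbb E\|(U_1-U_2)V_0\|^2}{2\sigma}=O(p\rho^2n).$$
Round the transpose of each output to a nearest member of $\mathcal U$. By Fano's inequality for lists, the resulting list contains $U$ with probability at most

$$\frac{O(p\rho^2n)+\log2}{\Omega(n^2)-n\log2}.$$

This is below $1/2$ when $\rho$ is a small multiple of $\min(1,\sqrt{n/p})$. If the list misses $U$, every output has error $\Omega(\rho\sqrt n)$.

(b) Condition on $Y$ and choose coordinates in which $M_T'\hat W=I$. The squared error with the best signs is $\sum_i\min_\pm\|\hat z_i\pm e_i\|^2$. Suppose its expectation is at most $\zeta^2n/20$. We derive a contradiction for a small constant $\zeta$.

The sample covariance $\hat\Sigma$ of $S$ is the pooled within-component covariance plus a positive semidefinite matrix of rank below $K$. Its decreasing eigenvalues $\hat\lambda_{K+1},\dots,\hat\lambda_n$ therefore lie in $[\sigma/2,4]$ with probability $1-o(1)$. Draw $i$ uniformly from $\{K+1,\dots,n-1\}$. For a large constant $c_2$, Markov's inequality shows that each of the following fails with probability at most $0.1$:

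- $\hat z_i$ is within $\zeta$ of $\pm e_i$;
- $\hat z_{i+1}$ is within $\zeta$ of $\pm e_{i+1}$;
- $\hat\lambda_i/\hat\lambda_{i+1}\le1+c_2/n$;
- $\mathbb E\,(e_{i+1}'V)^2\le c_2$.

Let $L=I+te_ie_{i+1}'$ with $t=c_3/\sqrt p\ge c_3/n$. Given the $V_0$ parts and the other rows, row $i$ of $S$ is Gaussian, and $L$ only shifts its mean. Under the fourth condition, the divergence between the laws of $LS$ and $S$ is therefore at most $t^2pc_2/(2\sigma)$. Choose $c_3$ so that their total variation distance is at most $0.1$.

With positive probability, then, the first and third conditions hold for $S$ and the second holds for $LS$. Put $u=\hat z_i$, and let $(\tilde\lambda,v)$ be eigenpair $i+1$ of $L\hat\Sigma L'$. With $\theta=\hat\lambda_i/\tilde\lambda$, the identity $\hat\lambda_iu'L'v=\tilde\lambda u'L^{-1}v$ reads

$$(\theta-1)\,u'v+t\theta\,u_{i+1}v_i=-t\,u_iv_{i+1}.$$

The singular values of $L$ lie in $[1-t,1+t]$, so $|\theta-1|=O(t+1/n)=O(t)$. Also $|u'v|\le2\zeta$ and $|u_{i+1}v_i|\le\zeta^2$. The left side is thus $O(\zeta t)$, while the right side has modulus at least $(1-\zeta)^2t$. This is impossible for small $\zeta$. ∎

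## 5 Related Work

**Attacks on multiplicative perturbation:** Our starting point is the known sample attack of [1]. Giannella *et al.* [4] developed the other attack of that paper, which needs records from the private dataset itself. Guo and Wu [5] applied independent component analysis with the same kind of knowledge.

**Orthogonal alignment:** The closest predecessor of Theorem 1 that we know is due to Allen-Zhu *et al.* [6, Theorem M3]. For the related two-sided unitary action on matrix tuples, they separate distance $\delta$ from distance $\delta^{1/\mathrm{poly}}$ times an exponential factor. Chizewer *et al.* [7] obtain a polynomial factor for random tensors of order three by exploiting eigenvalue gaps. Helmer *et al.* [8] align polynomials whose weighted covariance has distinct eigenvalues. Syrota *et al.* [9] prove consistency, without a rate, for global minimizers of an unpaired alignment objective. We know of no earlier polynomial-factor approximation for arbitrary symmetric tuples.

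**Several covariance matrices:** Weighting a covariance matrix by record length goes back at least to Cardoso [10]. Rodrigues *et al.* [11] match classwise covariance matrices by local optimization over rotations. Maehara and Murota [12] use approximately commuting matrices for block diagonalization.

**Proof techniques:** With $P=Q=I$, program (2) is a form of the relaxation studied by Naor *et al.* [13]. Their constant-factor guarantee concerns maximization and does not give a small residual. The function $z\Theta(z)-F$ in Lemma 2 is, up to a change of basis, the characteristic function of Sz.-Nagy and Foias [14]. Its use here was suggested by augmenting random walks for matchings [15] and by the cost accounting for quantum transducers [16]. Lemma 4 uses the passage from edge expansion to a spectral gap familiar from quantum expanders [19], with nets of the kind studied by Szarek [20].

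## 6 Conclusions

Given finite fourth moments, an attacker can match the means and covariances of all the strata she can recognize in polynomial time, whatever their spectra. For the mixtures in (5), this reduces the required known sample from more than $n^2$ records to order $n$, and the candidate list from $2^n$ matrices to a constant number.

The results have two main limits. The attack uses only the first two moments within strata, so for non-Gaussian strata it can leave ambiguity that higher moments would remove. Also, the exponent and constants in Theorem 1 are far too large for practical guarantees, and we have run no experiments. Determining the best exponent remains open.
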